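# Analysis versus synthesis in ℓ¹ priors: the dictionary size for approximate equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Elad, Milanfar and Rubinstein showed that every $\ell^1$ analysis prior with a full-rank $L\times N$ operator, $L>N$, is also an $\ell^1$ synthesis prior. The dictionary, however, may have $\binom{L}{N-1}$ atoms. We ask how many atoms the worst operator requires when the two penalties need only agree up to a factor $\tau$. Let $N\ge2$ and $k=\min(L-N,N)$. For every integer $J\ge1$ and every fixed $\tau$ strictly between $2J-1$ and $2J+1$, we prove that the logarithm of this number has order
$$\log N+k\,(\log(eN/k))^{1/J},$$
with constants depending only on $\tau$. Classical estimates give this order when $L-N$ is at least proportional to $N$; our result covers every redundancy. For $1<\tau<3$ we also find the leading constant, $(3-\tau)/2$, as $k$ and $N/k$ tend to infinity. As a consequence, all operators admit dictionaries of polynomial size at some fixed distortion exactly when $L-N=O((\log N)^{1-c})$ for some $c>0$.

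## 1. Introduction

In an inverse problem, a signal $\underline X\in\mathbb R^N$ is to be estimated from data $\underline Y=\mathbf T\{\underline X\}+\underline V$, where $\mathbf T$ is known and $\underline V$ is noise. Many signals usually fit the data, and maximum *a posteriori* (MAP) estimation chooses among them by means of a prior. We consider the two standard $\ell^1$ priors, in the constrained form and the notation of Elad, Milanfar and Rubinstein [1].

### 1.1. MAP-analysis approach

An analysis prior is specified by an $L\times N$ operator $\mathbf\Omega$, and leads to
$$\hat{\underline X}_{\rm A}=\operatorname*{Argmin}_{\underline X}\|\mathbf\Omega\underline X\|_1\quad\text{subject to}\quad\|\underline Y-\mathbf T\{\underline X\}\|_2\le a .$$
The anisotropic form of total variation [2] is a familiar example. Throughout, $L>N\ge2$ and $\mathbf\Omega$ has full column rank. The prior is then described by its defining polytope $\Psi_{\mathbf\Omega}=\{\underline X:\|\mathbf\Omega\underline X\|_1\le1\}$.

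### 1.2. MAP-synthesis approach

A synthesis prior, as in basis pursuit [3], is specified by a dictionary $\mathbf D$ whose columns, the atoms, span $\mathbb R^N$. Under the same data constraint it minimizes
$$\|\underline X\|_{\mathbf D}=\min\{\|\underline\gamma\|_1:\mathbf D\underline\gamma=\underline X\}.$$
Its defining polytope $\Phi_{\mathbf D}$ is the convex hull of the atoms and their negatives.

### 1.3. Exact versus approximate equivalence

Theorem 4 of [1] states that every $\mathbf\Omega$ has a dictionary with $\Phi_{\mathbf D}=\Psi_{\mathbf\Omega}$, and that the converse fails. The atoms are the vertices of $\Psi_{\mathbf\Omega}$, and a generic operator needs $\binom L{N-1}$ of them. Even ten rows beyond a basis thus require on the order of $N^{11}$ atoms.

How much of this size remains if some error is allowed? For $\tau\ge1$, call $\mathbf D$ *$\tau$-equivalent* to $\mathbf\Omega$ if
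$$\|\mathbf\Omega\underline X\|_1\le\|\underline X\|_{\mathbf D}\le\tau\|\mathbf\Omega\underline X\|_1\quad\text{for all }\underline X, \tag{1}$$
that is, if $\Phi_{\mathbf D}\subseteq\Psi_{\mathbf\Omega}\subseteq\tau\Phi_{\mathbf D}$. We refer to $\tau$ as the distortion. Let $m(\mathbf\Omega,\tau)$ be the least number of atoms of such a dictionary, and let $M(N,L,\tau)$ be its maximum over all $L\times N$ operators. Both are non-increasing in $\tau$. Using natural logarithms, put
$$k=\min(L-N,N),\qquad\Lambda=\log(eN/k)\ge1 .$$

Several works have developed the exact theory. Ortelli and van de Geer [4] extended the conversion of [1] to rank-deficient operators and worked it out for total variation on graphs. Dupuis and Vaiter [5] described the faces of the analysis polytope. Nam *et al* [6] compared the signal models behind the two approaches.

For $\tau>1$, the available bounds come from convex geometry. Any symmetric body in $\mathbb R^N$ is approximated within a fixed factor by a polytope with $e^{O(N)}$ vertices [7], and Barvinok [8] improved the dependence on the factor. These bounds do not benefit from a small value of $L-N$. In the other direction, the almost Euclidean sections of the $\ell^1$ ball [9, 10] give a lower bound exponential in $k$. For fixed $\tau>1$, the best estimates that we know to follow from this literature are
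$$\max\{N,e^{c_\tau k}\}\le M(N,L,\tau)\le e^{C_\tau k\Lambda}. \tag{2}$$
The two exponents differ by the factor $\Lambda$, which is unbounded when $L-N=o(N)$.

### 1.4. This paper's contribution

We close the gap in (2) for every fixed $\tau>1$ that is not an odd integer. If $2J-1<\tau<2J+1$, theorem 1 gives
$$\log M(N,L,\tau)=\Theta_\tau\big(\log N+k\Lambda^{1/J}\big)$$
for all $L>N\ge2$. For example, take $L-N=\lfloor\sqrt N\rfloor$. Then $\log M$ has order $\sqrt N\log N$ for $1<\tau<3$, just as for exact equivalence. The order falls to $\sqrt N(\log N)^{1/2}$ for $3<\tau<5$, then to $\sqrt N(\log N)^{1/3}$ for $5<\tau<7$, and so on.

Theorem 2 resolves the first step more finely. For $1<\tau<3$ it gives $M=(N/k)^{((3-\tau)/2+o(1))k}$ as $k,N/k\to\infty$. We also show that at any fixed distortion above three, the number of atoms needed beyond $N$ is bounded in terms of $k$ alone.

The upper bound uses repeated merging of a short linear relation. This idea appears in the work of Brudnyi and Kalton [11] on approximately affine functions, where the number of points in a relation is halved repeatedly. Here the merging is discretized and the resulting relations are counted. The lower bound places the subspaces of Kashin, Garnaev and Gluskin [9, 12] on the levels of a forest. The form of the answer recalls graph spanners with stretch $2J-1$ and $O(n^{1+1/J})$ edges [13], though we use no result on spanners.

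Section 2 treats the cases covered by classical arguments. Section 3 presents the two constructions and derives the main theorem. Section 4 deals with distortion below three, and section 5 concludes. The longer proofs are in the appendices.

## 2. The exact and highly overcomplete cases

We first check that $m(\mathbf\Omega,\tau)$ has a meaning in terms of the estimators themselves.

**Claim 1** (equivalence of estimators). *$m(\mathbf\Omega,\tau)$ is also the least size of a dictionary with the following property: for all $\mathbf T,\underline Y,a$, every MAP-synthesis solution $\hat{\underline X}$ satisfies $\|\mathbf\Omega\hat{\underline X}\|_1\le\tau\|\mathbf\Omega\underline X\|_1$ for every feasible $\underline X$.*

**Proof.** Under (1), $\|\mathbf\Omega\hat{\underline X}\|_1\le\|\hat{\underline X}\|_{\mathbf D}\le\|\underline X\|_{\mathbf D}\le\tau\|\mathbf\Omega\underline X\|_1$.

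Conversely, suppose that $\mathbf D$ has the property. Fix $\underline u\ne0$, and take the data constraint to be $\langle\underline u,\underline X\rangle=1$. If the atom $\underline d$ maximizes $|\langle\underline u,\underline d\rangle|$, then $\underline d/\langle\underline u,\underline d\rangle$ is a MAP-synthesis solution. Comparison with $\underline X/\langle\underline u,\underline X\rangle$ gives
$$|\langle\underline u,\underline X\rangle|\le\tau\,|\langle\underline u,\underline d\rangle|/\|\mathbf\Omega\underline d\|_1\quad\text{for all }\underline X\in\Psi_{\mathbf\Omega}.$$
Since $\underline u$ is arbitrary, the non-zero atoms, rescaled so that $\|\mathbf\Omega\underline d\|_1=1$, form a $\tau$-equivalent dictionary. □

From here on we work with the coefficient vectors $x=\mathbf\Omega\underline X$. Let $E\subseteq\mathbb R^L$ be the range of $\mathbf\Omega$, let $B$ be the $\ell^1$ unit ball, and let $K=E\cap B$. Then $m(\mathbf\Omega,\tau)$ is the least number of points of $K$ whose symmetric convex hull $P$ satisfies $K\subseteq\tau P$. We denote this number by $m(E,\tau)$ and still call the points atoms.

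We use three standard facts.

* **(F1)** For $0<\delta\le1$, the unit ball of an $n$-dimensional normed space contains a $\delta$-net with at most $(3/\delta)^n$ points [7, lemma 4.10].
* **(F2)** If $K\subseteq\gamma P+\theta K$ with $0\le\theta<1$, then $K\subseteq\frac{\gamma}{1-\theta}P$. This follows by comparing support functions.
* **(F3)** There is an absolute constant $C_0$ such that, for all integers $1\le q<n$, some subspace of $\mathbb R^n$ of codimension $q$ satisfies
$$\|z\|_2\le C_0\sqrt{\log(en/q)/q}\;\|z\|_1$$
for all of its vectors $z$ [9, 12].

**Claim 2** (padding). *If $E'\subseteq\mathbb R^{L'}$ has dimension at most $N$ and codimension at most $L-N$, then $M(N,L,\tau)\ge\max\{N,m(E',\tau)\}$.*

**Proof.** A dictionary spans $\mathbb R^N$, so $M\ge N$. Append $N-\dim E'$ free coordinates to $E'$, and then identically zero coordinates until there are $L$ in all. The result is the range of an $L\times N$ operator. Projection onto the first $L'$ coordinates maps its unit ball onto that of $E'$, and therefore maps a $\tau$-equivalent dictionary to one for $E'$. □

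The following bounds are known, and are included for completeness.

**Claim 3** (classical bounds).

1. *Each vertex of $K$ has at most $L-N+1$ non-zero entries, and $M(N,L,1)\le\binom L{L-N+1}$.*
2. *$M(N,L,1+\varepsilon)\le(6/\varepsilon)^N$ for $0<\varepsilon\le1$.*
3. *$\log M(N,L,\tau)\ge ck/\tau^2$ for an absolute constant $c>0$.*

**Proof.** Part 1 is from [1, section 3.2.1]: each vertex is annihilated by $N-1$ independent rows of $\mathbf\Omega$, and these determine it up to sign. For part 2, take an $\varepsilon/2$-net of $K$ and use (F2).

For part 3, take $E'$ from (F3) with $n=2k$ and $q=k$. Every point of its unit ball $K'$ has Euclidean norm at most $2C_0/\sqrt k$. For a standard Gaussian vector $g$ in $E'$,
$$\max_{x\in K'}\langle g,x\rangle\ge\|g\|_2^2/\|g\|_1\ge\|g\|_2/\sqrt{2k},$$
and the last expression has mean at least $1/\sqrt\pi$. The maximum of $|\langle g,x\rangle|$ over $m$ atoms has mean at most $2C_0\sqrt{2\log(2m)/k}$. Thus $m=m(E',\tau)$ satisfies $\log(2m)\ge k/(8\pi C_0^2\tau^2)$. By claim 2, $2m\le M^2$. □

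When $L\ge2N$ we have $k=N$ and $\Lambda=1$, so parts 2 and 3 determine the order of $\log M$ for fixed $\tau>1$. When $L<2N$ we have $k=L-N$, and for $1\le j\le k+1$,
$$\log\binom Lj\le j\log\frac{2eN}k+j\log\frac kj\le j\Lambda+2k . \tag{3}$$
Here we used $j\log(k/j)\le k/e$. Claims 2 and 3, together with (3), yield (2).

## 3. The general overcomplete case

### 3.1. A dictionary built by merging

Suppose that $L<2N$. A vertex of $K$ has at most $k+1$ non-zero entries, and each of their positions contributes about $\Lambda$ to the logarithm of the vertex count. Modulo $E$, however, any group of entries is a point in a $k$-dimensional space. It can be replaced by one of $e^{O(k)}$ fixed representatives.

We split the entries of a vertex into groups of size $s$ and replace each group by a representative. We then merge representatives $r$ at a time. The difference between a group and its representative, slightly corrected so that it lies in $E$, serves as an atom. Each round of replacement costs about 2 in synthesis norm, and the final atom costs about 1. The $h$ largest entries may also be put directly into the final atom, which exempts them from the rounds.

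**Claim 4** (merging). *Let $E\subseteq\mathbb R^L$ have codimension $k$, with $1\le k<L$. Let $J\ge2$, $r\ge1$, $1\le s\le k+1$ and $0\le h\le k+1$ be integers with $sr^{J-1}\ge k+1$. For $0<\varepsilon\le1$, put*
$$Q=\frac{60J^2}\varepsilon,\qquad\tau=1+2(J-1)\Big(1-\frac h{k+1}\Big)+\varepsilon .$$
*Then*
$$m(E,\tau)\le A_s+2\binom Lh Q^{\,h+(k+1)r}, \tag{4}$$
*where $A_1=L$, and $A_s=\binom LsQ^s$ for $s\ge2$.*

Appendix A contains the proof.

### 3.2. An operator built on a forest

We next construct an operator for which these rounds cannot be avoided by any small dictionary. Given $J\ge1$ and $0<\varepsilon\le1$, set $\lambda=\Lambda^{1/J}$ and $\eta=\varepsilon/(13J^2)$. Assume for now that
$$k\ge J,\qquad\lambda\ge16\log(1/\eta). \tag{5}$$

Take a forest with $k+1$ roots and depth $J$, in which every node of depth $j-1$ has $b_j=\lfloor\exp(\lambda^j/4)\rfloor$ children. There are $n_j=(k+1)b_1\cdots b_j$ nodes of depth $j$. For a vector $x$ indexed by the leaves, define $x_j\in\mathbb R^{n_j}$ by letting $x_j(v)$ be the sum of $x$ over the leaves below $v$. In particular, $x_J=x$.

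For $0\le j<J$, let $F_j\subseteq\mathbb R^{n_j}$ be the subspace from (F3) of codimension $q=\lfloor k/J\rfloor$. Define
$$E_{\rm F}=\{x:\ x_j\in F_j\text{ for }0\le j<J\}.$$

These constraints force every $x_j$ with $j<J$ to be spread out. On the other hand, there are at most $k$ of them, so any $k+1$ leaves support a non-zero vector of $E_{\rm F}$. We choose the leaves by following a random path from each root. Since a fixed atom is spread out, it is very unlikely to place much uncancelled mass on these paths.

**Claim 5** (the forest operator). *Under (5), $E_{\rm F}$ has dimension at most $N$ and codimension at most $k$, and*
$$J\cdot m(E_{\rm F},2J+1-\varepsilon)\ge\exp\Big(\frac{\eta^2k\lambda}{384\,C_0^2J^2}\Big).$$

Appendix B contains the proof.

### 3.3. Consequences of the two constructions

#### 3.3.1. The size of an equivalent dictionary

The two constructions give matching orders in the exponent.

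**Theorem 1** (overcomplete $\ell^1$ case: dictionary size at a given distortion). *There are absolute constants $c,C>0$ with the following property. Let $L>N\ge2$, $k=\min(L-N,N)$ and $\Lambda=\log(eN/k)$. Let $J\ge1$ be an integer, let $0<\varepsilon\le1$, and suppose that*
$$2J-1+\varepsilon\le\tau\le2J+1-\varepsilon .$$
*Then*
$$\max\Big\{N,\ \exp\Big(\frac{c\,\varepsilon^2}{J^6}\,k\Lambda^{1/J}\Big)\Big\}\le M(N,L,\tau)\le N+\exp\Big(C\log\frac{2J}\varepsilon\cdot k\Lambda^{1/J}\Big).$$

**Proof.** Write $\lambda=\Lambda^{1/J}$.

*Upper bound.* If $L\ge2N$, use part 2 of claim 3. Suppose that $L<2N$. If $J=1$, part 1 of claim 3 and (3) give $M\le e^{4k\Lambda}$. If $J\ge2$, apply claim 4 with
$$h=0,\qquad r=\lceil\lambda\rceil,\qquad s=\lceil(k+1)/r^{J-1}\rceil .$$
The second term of (4) is at most $2Q^{4k\lambda}$. If $s=1$, the first term is $N+k$. Otherwise $s\le2(k+1)/r^{J-1}\le4k/\lambda^{J-1}$, and (3) gives
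$$\log A_s\le4k\lambda+2k+2k\log Q .$$
Since $\log Q=O(\log(2J/\varepsilon))$, the bound follows.

*Lower bound.* We know that $M\ge N$. There are three cases.

If $k<J$, then $k\lambda\le J\log(eN)\le3J\log N$, so $\log M\ge k\lambda/(3J)$.

If $\lambda<16\log(1/\eta)$, then $\lambda\le208J^2/\varepsilon$. Since $\tau\le3J$, part 3 of claim 3 gives $\log M\ge c'\varepsilon k\lambda/J^4$ for an absolute $c'>0$.

In the remaining case (5) holds. We have $J\le k\le N\le M$, so claim 2 gives $M^2\ge J\cdot m(E_{\rm F},2J+1-\varepsilon)$. Claim 5 completes the proof. □

At the odd integers we obtain the order only up to a factor $\log(2\Lambda)$. Fix $J\ge2$ and $\tau=2J-1$. The lower bound for $\tau=2J$ applies by monotonicity. For $L<2N$, use claim 4 with $r,s$ as above, but with $h=s$ and $\varepsilon=r^{1-J}$. The distortion is at most $2J-1$, because $s/(k+1)\ge r^{1-J}$. Then (3) and (4) give
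$$\log M(N,L,2J-1)=O_J\big(\log N+k\Lambda^{1/J}\log(2\Lambda)\big).$$
For $L\ge2N$ the same bound follows from claim 3.

#### 3.3.2. Small dictionaries

Theorem 1 identifies how much redundancy a dictionary of polynomial size can always absorb.

**Corollary 1.** *Let $L=L(N)>N$ and $N\to\infty$. For fixed $\tau\in(2J-1,2J+1)$,*
$$M(N,L,\tau)=N^{O(1)}\quad\Longleftrightarrow\quad L-N=O\big((\log N)^{1-1/J}\big).$$
*Hence $M(N,L,\tau)=N^{O(1)}$ for some fixed $\tau$ if and only if $L-N=O((\log N)^{1-c})$ for some $c>0$.*

**Proof.** By theorem 1, polynomial size is equivalent to $k\Lambda^{1/J}=O(\log N)$. Both this condition and the stated one force $k=O(\log N)$. In that range $k=L-N$ for large $N$, and $\Lambda\sim\log N$, so the two conditions agree. The last assertion follows by monotonicity in $\tau$. □

Above distortion three, the number of extra atoms need not depend on $N$ at all.

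**Corollary 2.** *For $J\ge2$ and $0<\varepsilon\le1$, with an absolute constant $C$,*
$$M(N,L,2J-1+\varepsilon)\le N+\exp\big(C\log(2J/\varepsilon)\,k^{J/(J-1)}\big).$$

**Proof.** For $L\ge2N$ use part 2 of claim 3. Otherwise use claim 4 with $s=1$, $h=0$ and $r=\lceil(k+1)^{1/(J-1)}\rceil$. □

Thus, for fixed $k$, the roughly $N^{k+1}$ atoms of the exact dictionary can be replaced by $N+O_{k,\varepsilon}(1)$ atoms at distortion $3+\varepsilon$.

## 4. The case of distortion below three

On the first step, a simple explicit operator is extremal. Take $k+1$ blocks of $b$ coordinates each, and let $E_{\rm P}$ consist of the vectors whose block sums are all equal. These are the edge differences of signals on a graph formed by $k+1$ parallel paths of length $b$ with common endpoints. The corresponding prior is total variation on that graph, with the signal fixed to zero at one endpoint.

**Claim 6** (parallel paths). *Let $k=L-N<N$ and $b=\lfloor L/(k+1)\rfloor$. Let $1\le h\le k+1$ be an integer and let $\eta>0$. If*
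$$\tau(1+2\eta)<3-\frac{2(h-1)}{k+1},$$
*then $M(N,L,\tau)\ge m(E_{\rm P},\tau)\ge2^{-k-1}(\eta b)^h$.*

Appendix C contains the proof. The bound matches claim 4 with $J=2$.

**Theorem 2** (distortion below three: the exact exponent). *Fix $1<\tau<3$.*

1. *If $k\ge1$ is fixed and $(k+1)(3-\tau)/2$ is not an integer, then as $N\to\infty$,*
$$M(N,N+k,\tau)=\Theta_{k,\tau}\big(N^{\lceil(k+1)(3-\tau)/2\rceil}\big).$$
2. *If $k\to\infty$ and $N/k\to\infty$, then*
$$\log M(N,N+k,\tau)=\Big(\frac{3-\tau}2+o(1)\Big)\,k\log\frac Nk .$$

**Proof.** For part 1, let $h=\lceil(k+1)(3-\tau)/2\rceil$. Then $1\le h\le k+1$ and
$$3-\frac{2h}{k+1}<\tau<3-\frac{2(h-1)}{k+1}.$$
Claim 4, with $J=2$, $s=1$, $r=k+1$ and a small fixed $\varepsilon$, gives $M=O(N^h)$. Claim 6, with a small fixed $\eta$, gives the matching lower bound.

For part 2, fix $0<\varepsilon<\min(\tau-1,3-\tau)$. Apply claim 4 with
$$J=2,\quad h=\lceil(k+1)(3-\tau+\varepsilon)/2\rceil,\quad r=\lceil\sqrt\Lambda\rceil,\quad s=\lceil(k+1)/r\rceil .$$
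The distortion is at most $\tau$. By (3) and (4),
$$\log M\le(h+1)\Lambda+O_\varepsilon(k\sqrt\Lambda)=\Big(\frac{3-\tau+\varepsilon}2+o(1)\Big)k\Lambda .$$
Next apply claim 6 with $h=\lfloor(k+1)(3-\tau-\varepsilon)/2\rfloor+1$ and $\eta=\varepsilon/6$. Its hypothesis holds because $\tau(1+2\eta)<\tau+\varepsilon$. Since $b\ge N/(4k)$,
$$\log M\ge\frac{3-\tau-\varepsilon}2\,k\Lambda-O_\varepsilon(k).$$
Finally, $\Lambda\sim\log(N/k)$, and $\varepsilon$ can be taken arbitrarily small. □

In particular, corollary 2 has no analogue for any $\tau<3$. For every sufficiently large fixed $k$, claim 6 with $h=2$ shows that at least order $N^2$ atoms are needed.

## 5. Conclusions: the generality of MAP-synthesis revisited

The theorem of [1] says that synthesis priors contain analysis priors. We have determined the worst-case cost of this containment, up to constants in the exponent, for every redundancy and every fixed distortion other than the odd integers. For highly overcomplete operators the cost is exponential in $N$ at every fixed distortion above one. For slightly overcomplete operators it follows a staircase: each additional round of merging adds 2 to the distortion and takes a higher root of $\log(eN/k)$. The forest operators show that no other dictionary can improve this order.

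These results concern the existence and size of dictionaries. They compare penalties and objective values, and do not bound the Euclidean distance between the two estimates. The factor $\log(2\Lambda)$ at odd integer distortions remains open, as does the sharp dependence on $\tau$ when it grows with the dimension.

## Appendix A. The merging dictionary

**Proof of claim 4.** Put $\delta=\varepsilon/(20J^2)$, so that $Q=3/\delta$. All distances are in $\ell^1$.

*Representatives.* The image of $B$ in $\mathbb R^L/E$ is the unit ball of a $k$-dimensional normed space. Take a $\delta$-net of it and lift each point to $B$. This gives a set $\mathcal R\subseteq B$ with $|\mathcal R|\le Q^k$, such that for each $z\in B$ some $\rho\in\mathcal R$ has $\operatorname{dist}(z-\rho,E)\le\delta$. Write $\widetilde{\mathcal R}=\{t\rho:|t|\le1,\ \rho\in\mathcal R\}$.

*Atoms.* Let $S$ be the set of vectors in $B$ with at most $s$ non-zero entries. Let $H$ be the set of vectors in $B$ that lie in the span of $h$ coordinate vectors and $r$ elements of $\mathcal R$, not necessarily distinct. By (F1), $H$ has a $\delta$-net $H'\subseteq H$ with
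$$|H'|\le\binom Lh Q^{kr}Q^{h+r}.$$
For $s\ge2$, let $S'\subseteq S$ be a $\delta$-net with $|S'|\le A_s$. For $s=1$, let $S'$ consist of the $L$ coordinate vectors. In either case, every point of $S\cup H$ is within $\delta$ of some $tz$ with $z\in S'\cup H'$ and $|t|\le1$.

For each $z\in S'\cup H'$, choose $\rho(z)\in\mathcal R$ and $u(z)\in E$ with
$$\|z-\rho(z)-u(z)\|_1\le\delta .$$
Then $\|u(z)\|_1\le2+\delta$. For each $z\in H'$, also choose a point $\pi(z)\in E$ nearest to $z$. The atoms are the non-zero vectors among the $u(z)$ and $\pi(z)$, normalized in $\ell^1$. Their number is at most $|S'|+2|H'|$, as required by (4).

Let $P\subseteq K$ be their symmetric convex hull, and put $G=(2+\delta)P+2\delta B$. This set is convex and symmetric, and by construction
$$S\cup H\subseteq\widetilde{\mathcal R}+G. \tag{A.1}$$

*Merging.* We prove the following two statements for all $i\ge1$.

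* **(a$_i$)** Every $z\in B$ with at most $sr^{i-1}$ non-zero entries lies in $\widetilde{\mathcal R}+iG$.
* **(b$_i$)** If $z$ has at most $sr^i$ non-zero entries and $\|z\|_1=\beta$, then $z\in z^\circ+\beta iG$ for some $z^\circ$ in the span of $r$ elements of $\mathcal R$, with $\|z^\circ\|_1\le\beta$.

Statement (a$_1$) is part of (A.1). Assume (a$_i$), and let $z$ be as in (b$_i$). Splitting its support into $r$ parts gives $z=\sum_{l=1}^r\beta_lz_l$, where $\beta_l\ge0$, $\sum\beta_l=\beta$, and each $z_l\in B$ has at most $sr^{i-1}$ non-zero entries. Write $z_l\in\tilde\rho_l+iG$ with $\tilde\rho_l\in\widetilde{\mathcal R}$. Then $z^\circ=\sum\beta_l\tilde\rho_l$ proves (b$_i$). If $\beta\le1$, then $z^\circ\in H$, and (A.1) gives (a$_{i+1}$).

*Synthesis of a vertex.* Let $x$ be a vertex of $K$. It has at most $k+1$ non-zero entries. Write $x=x'+x''$, where $x'$ retains the $h$ entries of largest modulus. Then
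$$\|x''\|_1\le\beta_0:=1-\frac h{k+1}.$$
Since $k+1\le sr^{J-1}$, statement (b$_{J-1}$) applies to $x''$. The resulting vector $x'+z^\circ$ has norm at most $\|x'\|_1+\|x''\|_1=1$, so it belongs to $H$. Choosing $z\in H'$ within $\delta$ of it, we obtain
$$x=z+p+w,\qquad p\in\beta_0(J-1)(2+\delta)P,\qquad\|w\|_1\le2J\delta .$$
As $x-p\in E$, we have $\|z-\pi(z)\|_1\le2J\delta$. Hence $\pi(z)\in(1+2J\delta)P$. The remainder $x-p-\pi(z)$ lies in $E$ and has norm at most $4J\delta$.

Taking the convex hull over the vertices gives
$$K\subseteq\gamma P+4J\delta K,\qquad\gamma=1+2(J-1)\beta_0+3J\delta .$$
We have $\gamma\le2J$ and $4J\delta\le1/2$. By (F2), the distortion is at most
$$\frac\gamma{1-4J\delta}\le\gamma+16J^2\delta\le1+2(J-1)\beta_0+19J^2\delta\le\tau .\qquad□$$

## Appendix B. The forest operator

The first lemma separates the mass that cancels among the children of a node from the mass that reaches the node.

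**Lemma 1** (cancellation). *Let $t_1,\dots,t_b$ be real numbers with sum $t$, and put $\kappa=\frac12(\sum_i|t_i|-|t|)$. Then $\sum_i(|t_i|-\kappa)_+\le|t|$.*

**Proof.** We may assume that $t\ge0$. The negative terms then have total modulus $\kappa$, so they contribute nothing. The positive terms sum to $t+\kappa$. If any of them contributes, $\kappa$ is subtracted at least once. □

The second lemma is a Chernoff bound that gains a factor $\log b$ from small means.

**Lemma 2** (a tail bound). *Let $b>1$, and let $Z_v$ be independent random variables with $0\le Z_v\le\alpha_v$ and $\mathbb EZ_v\le\alpha_v/b$. Suppose that $\sum\alpha_v\le1$ and $\sum\alpha_v^2\le\sigma^2$, with $\sigma>0$. Then, for $\eta>0$,*
$$\operatorname{Prob}\Big\{\sum_vZ_v>\eta+b^{-1/2}\Big\}\le\exp\Big(-\frac{\eta^2\log b}{8\sigma^2}\Big).$$

**Proof.** Let $\theta>0$. If $\theta\alpha_v\le\frac12\log b$, convexity gives
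$$\mathbb Ee^{\theta Z_v}\le1+\frac{e^{\theta\alpha_v}-1}b\le1+\frac{\theta\alpha_ve^{\theta\alpha_v}}b\le\exp(\theta\alpha_vb^{-1/2}).$$
Otherwise, $\mathbb Ee^{\theta Z_v}\le e^{\theta\alpha_v}\le\exp(2\theta^2\alpha_v^2/\log b)$. Thus
$$\mathbb Ee^{\theta\sum Z_v}\le\exp\big(\theta b^{-1/2}+2\theta^2\sigma^2/\log b\big).$$
Apply Markov's inequality with $\theta=\eta\log b/(4\sigma^2)$. □

**Proof of claim 5.**

*Parameters.* By (5), $\Lambda\ge\lambda>40$. Hence
$$b_j\ge e^{\lambda^j/8}\ge\eta^{-2}\quad(1\le j\le J),\qquad n_j\le2k\,e^{\lambda^j/2}\quad(0\le j\le J). \tag{B.1}$$
In particular, $\dim E_{\rm F}\le n_J\le2ke^{\Lambda/2}\le ke^{\Lambda-1}=N$. The codimension is at most $Jq\le k$.

Since $q\ge k/(2J)$, we have for $1\le j\le J$
$$\log(en_{j-1}/q)\le\log(4eJ)+\tfrac12\lambda^{j-1}\le3J\lambda^{j-1}.$$
Fix $x\in E_{\rm F}$ with $\|x\|_1\le1$. Then $\|x_{j-1}\|_1\le1$, and (F3) gives
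$$\|x_{j-1}\|_2^2\le6C_0^2J^2\lambda^{j-1}/k. \tag{B.2}$$

*Random children.* Each node $v$ that is not a leaf chooses a child $w_v$, uniformly and independently. For $v$ of depth $j-1$, put
$$\kappa_v=\frac12\Big(\sum_{w\text{ child of }v}|x_j(w)|-|x_{j-1}(v)|\Big),\qquad Z_v=\big(|x_j(w_v)|-\kappa_v\big)_+ .$$
Let $W_j(x)$ be the sum of the $Z_v$ over the nodes of depth $j-1$. Since $|x_j(w_v)|\le\kappa_v+Z_v$,
$$2\sum_{v\text{ of depth }j-1}|x_j(w_v)|\le\|x_j\|_1-\|x_{j-1}\|_1+2W_j(x). \tag{B.3}$$

By lemma 1, $Z_v\le|x_{j-1}(v)|$ and $\mathbb EZ_v\le|x_{j-1}(v)|/b_j$. Lemma 2, with (B.1) and (B.2), therefore gives
$$\operatorname{Prob}\{W_j(x)>2\eta\}\le e^{-\xi},\qquad\xi=\frac{\eta^2k\lambda}{384\,C_0^2J^2}.$$

Let $\tau=2J+1-\varepsilon$, and suppose that a $\tau$-equivalent dictionary has $m$ atoms with $Jm<e^\xi$. By the union bound, we can fix the children so that $W_j(x)\le2\eta$ for every atom $x$ and every $j$.

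*A separating functional.* From each root $v$, follow the chosen children along a path $v=p_0(v),p_1(v),\dots,p_J(v)$. These paths are disjoint and end in $k+1$ leaves. Since $E_{\rm F}$ has codimension at most $k$, it contains a vector $x^*$ supported on these leaves, with $\|x^*\|_1=1$. Let $\sigma_v$ be the sign of $x^*(p_J(v))$, and define
$$\varphi(x)=\sum_{v\text{ root}}\sigma_v\Big(x_0(v)+2\sum_{j=1}^Jx_j(p_j(v))\Big).$$
For $x^*$, all subtree sums along a path equal the entry at its leaf. Thus $\varphi(x^*)=2J+1$.

For an atom $x$, whatever the signs $\sigma_v$ are, (B.3) gives
$$|\varphi(x)|\le\|x_0\|_1+\sum_{j=1}^J\big(\|x_j\|_1-\|x_{j-1}\|_1+4\eta\big)\le1+4J\eta .$$
The same bound holds on the symmetric convex hull $P$ of the atoms. As $x^*\in\tau P$ and $\tau\le3J$,
$$2J+1\le\tau(1+4J\eta)\le\tau+12J^2\eta<\tau+\varepsilon=2J+1,$$
a contradiction. □

## Appendix C. Parallel paths

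**Proof of claim 6.** The space $E_{\rm P}$ has codimension $k$ and dimension $(k+1)b-k\le N$. Claim 2 therefore gives the first inequality.

Suppose that a $\tau$-equivalent dictionary for $E_{\rm P}$ has fewer than $2^{-k-1}(\eta b)^h$ atoms. Let $t(x)$ denote the common block sum of $x\in E_{\rm P}$. After changing signs, we may assume that $t(x)\ge0$ for each atom.

Fix an atom $x$, write $t=t(x)$, and let $\kappa_v$ be the total modulus of its negative entries in block $v$. Then
$$2\sum_v\kappa_v=\|x\|_1-(k+1)t,\qquad(k+1)t\le1 .$$
Call a coordinate $w$ of block $v$ *heavy* for $x$ if $(|x(w)|-\kappa_v)_+>\eta t$. By lemma 1, each block has at most $1/\eta$ heavy coordinates, and $(|x(w)|-\kappa_v)_+\le t$ for every $w$.

Choose one coordinate $w_v$ in each block, uniformly and independently. The probability that at least $h$ of them are heavy for $x$ is at most
$$\binom{k+1}h(\eta b)^{-h}\le2^{k+1}(\eta b)^{-h}.$$
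We can thus fix a choice in which every atom has at most $h-1$ heavy chosen coordinates. Put $\theta=(h-1)/(k+1)$, and define on $E_{\rm P}$ the linear functional
$$\varphi(x)=(1-2\theta)(k+1)\,t(x)+2\sum_vx(w_v).$$

For an atom $x$, we have $\sum_vx(w_v)\le\sum_v\kappa_v+(h-1)t+\eta(k+1)t$. Consequently,
$$\varphi(x)\le\|x\|_1+2\eta(k+1)t\le1+2\eta .$$
Also $x(w_v)\ge-\kappa_v$, so
$$\varphi(x)\ge(2-2\theta)(k+1)t-\|x\|_1\ge-1 .$$
Hence $|\varphi|\le1+2\eta$ on the symmetric convex hull of the atoms.

Let $x^*$ equal $1/(k+1)$ on the chosen coordinates and zero elsewhere. It belongs to $E_{\rm P}$, has norm one, and satisfies $\varphi(x^*)=3-2\theta$. Thus $3-2\theta\le\tau(1+2\eta)$, contrary to the hypothesis. □
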